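# The price of geodesic distances in semi-supervised regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic kNN regression uses unlabeled data to estimate distances along an unknown manifold, and then averages the labels of nearby points. It is known to attain the minimax rate for Lipschitz functions, with a constant that depends on the manifold. We determine how close it comes to the actual minimax risk of the given manifold and sampling measure. For $n$ labeled points on a surface of genus at most $g$, the worst-case ratio is of order $\min\{n,\log^2(g+2)\}$. A local choice of $k$ attains this ratio with no assumption on curvature, area or density. No method based on the geodesic distances from the labeled points does better, whatever the number of unlabeled points. In dimension three and above, the ratio is of order $n$ for every topological type. In contrast, averaging over a partition computed from all pairwise distances is within $O(\log^3 n)$ of the minimax risk on every manifold.

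## 1 Introduction

Many semi-supervised methods learn a representation of the inputs from unlabeled data and pass it to a supervised method. Under the manifold assumption, two popular representations are geodesic distances (Tenenbaum et al., 2000; Bijral et al., 2011) and Laplacian eigenfunctions (Belkin and Niyogi, 2004). One hopes that with enough unlabeled data, such a method does as well as a statistician who knows the manifold. This leads to two questions: (i) how close to this benchmark can one come with geodesic distances? and (ii) if something is lost, is the supervised method or the representation to blame?

Bickel and Li (2007) and Lafferty and Wasserman (2007) showed that on a fixed manifold the optimal asymptotic rate requires no unlabeled data. Niyogi (2013) constructed curves on which knowing the manifold does help. Moscovich, Jaffe and Nadler (2017) then settled the Lipschitz case of a conjecture of Goldberg et al. (2009). They proved that with enough unlabeled points, geodesic kNN has mean squared error at most $cn^{-2/(2+d)}$ for every $n$, where $d$ is the intrinsic dimension.

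Their constant $c$ depends on the manifold and the measure. The bound therefore does not compare the method with the minimax risk of the manifold at hand, which for a given $n$ may be far smaller. The closest result of this kind that we know is by Kpotufe (2011), who analyzed a local choice of $k$ and proved a minimax lower bound for each doubling measure. Other work shows that kNN can fail in general metric spaces (Györfi et al., 2026), and that dimension does not control the VC dimension of geodesic balls (Bhusal et al., 2026). These results do not give lower bounds for arbitrary methods based on geodesic distances.

In this paper we prove that on surfaces of genus at most $g$, the price of using geodesic distances is a factor of order

$$\min\{n,\ \log^2(g+2)\}.$$

On planar domains, such as the floor plans of indoor localization, geodesic kNN is thus optimal up to a universal constant, whatever the walls and the sampling measure. At the other extreme, we construct uniformly sampled surfaces on which every method in the framework of Moscovich et al., given exact distances, has risk at least $1/2$. On the same surfaces, regression on two Laplacian eigenfunctions has risk $O(1/n)$.

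Several of our tools are borrowed. Bump functions built from padded partitions were used by Kelner et al. (2011) to bound eigenvalues. Surfaces modeled on graphs appear in Buser (1984), and concentration on expanders in Alon and Milman (1985). The recursive splitting in Lemma A.5 follows the analysis of graph clustering by Kannan et al. (2004).

Section 2 defines the methods we consider. Section 3 states the main result and proves the upper bound. Section 4 constructs the surfaces for the lower bound. Section 5 treats higher dimensions and shows that a different label-free representation is nearly optimal on every manifold.

## 2 Regression from geodesic distances

Let $M$ be a compact connected Riemannian manifold, possibly with boundary, with geodesic distance $\rho$. Let $\mu$ be any Borel probability measure on $M$, and let $\mathcal F$ be the set of 1-Lipschitz functions $M\to[-1,1]$. We draw $X_0,\dots,X_{n+m}$ independently from $\mu$. The point $X_0$ is the query, the next $n$ points are labeled and the last $m$ are unlabeled. The labels are $Y_i=f(X_i)+\xi_i$, with independent standard normal noise. Other Lipschitz constants are covered by rescaling $M$.

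The risk of an estimate $\hat f$ of $f(X_0)$ is

$$R(\hat f;M,\mu)=\sup_{f\in\mathcal F}\mathbb E\big(\hat f-f(X_0)\big)^2 .$$

Our benchmark $R^*=R_n^*(M,\mu)$ is the infimum of this risk over estimators that know $M$ and $\mu$ and observe the points themselves. Unlabeled points do not help such estimators.

The framework of Moscovich et al. has three steps:

1. Build a neighborhood graph on all the points.
2. Use it to estimate the geodesic distance from each labeled point to every other point.
3. Predict from these distances and the labels.

We let the first two steps succeed perfectly. A *distance-based regressor* is any measurable, possibly randomized, function of $Y_1,\dots,Y_n$ and of the matrix

$$\big(\rho(X_i,X_j)\big)_{1\le i\le n,\ 0\le j\le n+m}.$$

For a class $\mathcal C$ of manifolds, the price of geodesic distances is

$$\Gamma_{n,m}(\mathcal C)=\inf_{\hat f\text{ distance-based}}\ \sup_{M\in\mathcal C,\ \mu}\ \frac{R(\hat f;M,\mu)}{R_n^*(M,\mu)}\ \ge 1 .$$

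For the upper bound we use geodesic kNN with a local choice of $k$, in the spirit of Kpotufe (2011) and Anava and Levy (2016). Let $\rho_k$ be the distance from $X_0$ to its $k$-th nearest labeled point, with ties broken by index. The regressor $\hat f_{\rm kNN}$ averages the labels of the $\hat k$ nearest labeled points, where

$$\hat k=\operatorname*{argmin}_{1\le k\le n}\ \big(1/k+\rho_k^2\big).\tag{1}$$

## 3 Statistical analysis on a given manifold

### 3.1 Notation and prerequisites

The letters $c,C$ denote positive universal constants that may change from line to line. Balls $B(x,r)$ are closed. We write $\mathcal S_g$ for the class of compact connected orientable Riemannian surfaces of genus at most $g$, with or without boundary.

We use two published results.

**Theorem A** (Klein et al., 1993; Lee and Sidiropoulos, 2010; Abraham et al., 2014, Theorem 4; Gupta et al., 2003). *Let $Z$ be the shortest-path metric of a finite weighted graph of genus at most $g$, and let $\beta_0=C\log(g+2)$. For every $\Delta>0$ there is a random partition of $Z$ into sets of diameter at most $\Delta$, such that each ball of radius $\Delta/\beta_0$ lies in a single set with probability at least $1/2$. The same holds for a finite metric space of doubling constant $\lambda$, with $\beta_0=C\log(\lambda+1)$.*

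**Theorem B** (see Friedman, 2008). *There is $\gamma>0$ such that for every large even $v$, some 3-regular graph on $v$ vertices satisfies*

$$\gamma\sum_w(\varphi_w-\bar\varphi)^2\le\sum_{\text{edges }ww'}(\varphi_w-\varphi_{w'})^2$$

*for every function $\varphi$ on its vertices, where $\bar\varphi$ is the average of $\varphi$.*

For $\beta\ge1$, we call $M$ *$\beta$-separable* if the following holds for every $\Delta>0$ and every Borel set $U$, under every measure $\mu$. There are finitely many Borel subsets of $U$, of diameter at most $\Delta$ and at mutual distances at least $\Delta/\beta$, whose total mass is at least $\mu(U)/2$. Lemma A.2 in the supplementary deduces from Theorem A that surfaces in $\mathcal S_g$ are $C\log(g+2)$-separable.

Finally, define the local bandwidth

$$h(x)=\min\Big\{1,\ \inf\{r>0:\ nr^2\mu(B(x,r))\ge1\}\Big\}.$$

The infimum is attained and $h\ge n^{-1/2}$. Since $B(x,r)\subseteq B(x',r+\rho(x,x'))$, the function $h$ is 1-Lipschitz.

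### 3.2 Main result

**Theorem 1.** *For all $n\ge1$, $m\ge0$ and $g\ge0$,*

$$c\min\{n,\log^2(g+2)\}\ \le\ \Gamma_{n,m}(\mathcal S_g)\ \le\ C\min\{n,\log^2(g+2)\}.$$

*The upper bound is attained by $\hat f_{\rm kNN}$.*

*Proof.* By Lemmas 1 and 2 below and Lemma A.2, the risk of $\hat f_{\rm kNN}$ is at most $C\log^2(g+2)R^*$. On any manifold it is also at most $5$, while $R^*\ge1/(8n)$ by Lemma A.1. This gives the upper bound.

For bounded $g$ the lower bound follows from $\Gamma\ge1$. For large $g$, put $\varepsilon=\min\{1,\sqrt g/n\}$. Theorem 2 in Section 4 gives

$$\Gamma_{n,m}(\mathcal S_g)\ \ge\ \frac{c\,\varepsilon}{1/n+\varepsilon/\log^2g}\ \ge\ c\min\{n,\sqrt g,\log^2g\},$$

and $\sqrt g\ge\log^2 g$ for large $g$. ∎

**Remark 1.** The upper bound tolerates estimated distances. Suppose that outside an event of probability $\alpha$, determined by the inputs, the graph distances between sample points (including the query) are within a factor $\kappa$ of $\rho$. Running (1) on graph distances then multiplies the bound of Lemma 1 by at most $\kappa^4$ and adds $5\alpha$. Indeed, each passage between the two distances changes $1/k+\rho_k^2$ by a factor of at most $\kappa^2$. The lower bound concerns exact distances, and the regressor is not shown ambient coordinates.

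**Lemma 1.** *For every $M$ and $\mu$, we have $R(\hat f_{\rm kNN};M,\mu)\le\min\{5,\ 6\int h^2d\mu\}$.*

*Proof.* Given the inputs, the mean squared error is at most $1/\hat k+\min\{\rho_{\hat k}^2,4\}$. This is bounded by $5$, and also by $1/k+\rho_k^2$ for every $k$.

Fix $X_0=x$. If $h(x)=1$, the error is at most $5h(x)^2$. Otherwise let $K$ be the number of labeled points in $B(x,h(x))$. It is binomial with mean at least $h(x)^{-2}$, so $\mathbb E[1/(K+1)]\le h(x)^2$. Taking $k=K$ when $K\ge1$, and the bound $5$ when $K=0$, shows that the error is at most $h(x)^2+5/(K+1)$. Now take expectations. ∎

**Lemma 2.** *If $M$ is $\beta$-separable, then $R^*\ge c\beta^{-2}\int h^2d\mu$.*

*Proof.* For $j\ge0$ let $r_j=2^{-j-1}$ and $U_j=\{r_j<h\le2r_j\}$. Only finitely many $U_j$ are nonempty. Apply separability to $U_j$ with $\Delta=r_j$, and call the resulting nonempty sets the sets of level $j$. Each such set $S$ lies in a ball $B(x,r_j)$ with $h(x)>r_j$. Hence $r_j^2\mu(S)<1/n$.

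Let $\delta_j=r_j/(2\beta)$. The open $\delta_j$-neighborhoods of the sets of level $j$ are disjoint. On these neighborhoods $r_j/2<h<5r_j/2$, because $h$ is 1-Lipschitz. So neighborhoods whose levels differ by at least three are disjoint as well.

For each residue class $J$ modulo 3, Lemma A.1 now gives

$$R^*\ \ge\ \frac18\sum_{j\in J}\delta_j^2\,\frac{\mu(U_j)}2\ \ge\ \frac1{256\beta^2}\sum_{j\in J}\int_{U_j}h^2d\mu .$$

Averaging over the three classes concludes the proof. ∎

## 4 Construction of the hard surfaces

**Theorem 2.** *Let $g$ exceed a universal constant, let $n\ge1$ and $m\ge0$, and put $\varepsilon=\min\{1,\sqrt g/n\}$. There is a finite family of closed surfaces $M\in\mathcal S_g$, each with a measure $\mu$ of positive density, with the following properties. The measure is uniform if $n\le\sqrt g$.*

*(a) Every distance-based regressor has risk at least $\varepsilon/2$ on some member of the family.*

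*(b) Every member has $R^*\le C(1/n+\varepsilon/\log^2g)$.*

*(c) If $m\le\max\{n,\sqrt g\}$, then after a dilation every member has absolute curvature at most $C$, injectivity radius at least $c$ and area at most $Cg$. If in addition $n\le\sqrt g$, regression on the first two Laplace–Beltrami eigenfunctions attains the bound in (b).*

*Proof.* The family is built in Section 4.1. Part (a) is Lemma 5, and parts (b) and (c) are Lemma 6. ∎

The surfaces consist of two copies of an expander, joined by long tubes to a common hub. Lipschitz functions are nearly constant on each copy, so there are essentially two parameters to learn. However, the shortest path between two typical points passes through the hub, even when they lie on the same copy. With random wiring at the hub, the distances do not reveal which copy contains the query.

### 4.1 The surfaces

Define $q$ by $2^{q+1}\le g<2^{q+2}$ and let $v=2^q$. Throughout this section $q$ is large. Take a graph on $v$ vertices from Theorem B. Applying that theorem to indicators shows that a set $S$ of at most $v/2$ vertices has at least $\gamma|S|/6$ outside neighbors. So every ball of radius $a=\lceil\sqrt q\rceil$ has at least $(1+\gamma/6)^a\ge q^4$ vertices.

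Let $P$ be a maximal set of vertices at mutual graph distances greater than $2a$. We call them *portals*. Every vertex is within $2a$ steps of a portal, and $|P|\le v/q^4$.

For $j=2,3,4$, fix a sphere with $j$ holes, called a *junction*. Give it a smooth metric of area at least 1 that is a flat cylinder of circumference 1 near each hole. Let the integer $D$ bound the diameters of the three junctions, and set $\ell=2qD$. Let $\eta\in(0,1]$ be a parameter, to be chosen in Lemma 4. We use three building blocks.

1. **The core $\Sigma$.** Replace each vertex by a junction, with four holes for a portal and three otherwise. Replace each edge by a flat cylinder of circumference 1 and length $96D$. Each portal has one free hole, its *mouth*.
2. **The island $I$.** To each mouth of $\Sigma$ attach a tube $[0,\ell]\times\mathbb R/\mathbb Z$ with metric $dy^2+\omega(y)^2d\theta^2$. Here $\omega$ is smooth and nonincreasing, equal to 1 on $[0,1]$ and to $\eta$ near $\ell$. The far *ends* of the tubes form $\partial I$.
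3. **The hub $H$.** Take a full binary tree with $2|P|$ leaves and depth at most $q$. Replace its internal vertices by junctions, glued along the edges, so that the leaves become boundary circles. Multiply all lengths by $\eta$. Then $H$ has diameter at most $\eta\ell$.

Fix constant-speed parametrizations of all boundary circles, compatible with the orientations. Let $\pi$ be a bijection from $P\times\{\pm1\}$ to the boundary circles of $H$. Take two islands $I\times\{\pm1\}$, and glue the end of tube $p$ in island $s$ to the circle $\pi(p,s)$ by $\theta\mapsto-\theta$. For $b\in\partial I$, we write $\pi(b,s)$ for the point of $H$ to which $(b,s)$ is glued.

The result is a smooth closed orientable surface $M_\pi$. Its genus is the cycle rank of the underlying graph, namely

$$2(v/2+1)+2|P|-2=v+2|P|\le g .$$

We write its points outside $H$ as $(u,s)$, with $u\in I$ and $s=\pm1$. In these coordinates the normalized area $\mu_0$ does not depend on $\pi$.

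Let $d_\pi,d_I,d_\Sigma,d_H$ be the intrinsic distances of $M_\pi,I,\Sigma,H$. We record three estimates.

First, a point of $\Sigma$ is within $97D(2a+1)\le\ell$ of a mouth. Hence

$$d_I(u,\partial I)\le2\ell\quad\text{for all }u\in I,\qquad \operatorname{diam}(M_\pi,d_\pi)\le5\ell.\tag{2}$$

Second, the cores have total area at least $2v$, while the tubes and the hub have area at most $C\ell|P|$. Hence

$$\mu_0(\text{outside the cores})\le\ell^{-2}.\tag{3}$$

Third, a path in $I$ of length $12\ell$ crosses at most $12\ell/(96D)=q/4$ whole edge cylinders. A $d_I$-ball of this radius therefore meets the pieces belonging to at most $C2^{q/4}$ vertices. These have area at most $Cq$ per vertex. So for every $u_0\in I$,

$$\mu_0\{(u,s):d_I(u,u_0)\le12\ell\}\le Cqv^{-3/4}.\tag{4}$$

The family in Theorem 2 consists of all the surfaces $M_\pi$, rescaled so that $\rho=d_\pi/\ell$. The measure is

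$$\mu=\varepsilon\mu_0+(1-\varepsilon)\nu,$$

where $\nu$ is uniform on a fixed disc $\Omega\subset H$ of $d_H$-diameter at most $1/n$. The regression function used for the lower bound is

$$f_0(u,s)=s\min\{1,\ d_I(u,\partial I)/\ell\},\qquad f_0=0\text{ on }H.$$

It belongs to $\mathcal F$ for every $\pi$, and it equals $s$ on the core of island $s$.

### 4.2 What the distances reveal

For $u\in I$, let $e_p(u)$ be the $d_I$-distance from $u$ to the end of tube $p$. The portals *relevant* to $u$ form the nonempty set

$$P(u)=\{p\in P:\ e_p(u)\le d_I(u,\partial I)+\eta\ell\}.$$

**Lemma 3.** *On $H$ we have $d_\pi=d_H$. For $x=(u,s)$ and $z\in H$,*

$$d_\pi(x,z)=\min\big\{d_I(u,b)+d_H(\pi(b,s),z):\ b\text{ on the end of a tube }p\in P(u)\big\}.\tag{5}$$

*For $x=(u,s)$ and $x'=(u',s')$, let $\Lambda=\min_{z\in H}\big(d_\pi(x,z)+d_\pi(z,x')\big)$. Then $d_\pi(x,x')=\Lambda$ if $s\ne s'$, and $d_\pi(x,x')=\min\{\Lambda,d_I(u,u')\}$ if $s=s'$.*

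*Proof.* Consider an excursion of a path out of $H$. If it stays in one tube, projecting it to the end of that tube does not increase its length, since $\omega\ge\eta$. Otherwise its length is at least $\ell\ge\operatorname{diam}H$. In both cases it can be replaced by a path in $H$ that is no longer. Thus $d_\pi=d_H$ on $H$.

Splitting a path from $x$ to $z$ at its first visit to $H$ gives (5), with $b$ ranging over all of $\partial I$. A point $b$ on an irrelevant tube contributes more than $d_I(u,\partial I)+\eta\ell$. The nearest point of $\partial I$ contributes at most this much, so irrelevant tubes can be omitted.

The last claim holds because a path from $x$ to $x'$ either meets $H$ or stays in one island. ∎

Write $X_j=(u_j,s_j)$ for the sample points outside $H$. Let $E$ be the event that the following three conditions hold.

- The query lies in a core. We then put $Q=P(u_0)$.
- Every labeled point outside $H$ has $d_I(u_i,u_0)>12\ell$.
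- Every unlabeled point outside $H$ has $P(u_j)\subseteq Q$ or $P(u_j)\cap Q=\emptyset$.

If $P(u)$ meets $Q$, then by (2) both $u$ and $u_0$ are within $3\ell$ of one circle of length at most 1. Therefore

$$P(u)\cap Q\ne\emptyset\quad\Longrightarrow\quad d_I(u,u_0)\le7\ell.\tag{6}$$

**Lemma 4.** *One can choose $\eta$ so that $\Pr[E]\ge\varepsilon/2$. If $m\le\max\{n,\sqrt g\}$, one can take $\eta=1$.*

*Proof.* By (3), the first condition has probability at least $\varepsilon(1-\ell^{-2})$. Condition on such a query. Since $n\varepsilon\le\sqrt g\le2\sqrt v$, Eq. (4) shows that the second condition fails with probability at most $Cqv^{-1/4}$, which tends to zero.

If $m\le\max\{n,\sqrt g\}$, then $m\varepsilon\le\sqrt g$. By (4) and (6), the third condition fails with probability at most $Cqv^{-1/4}$ for every $\eta$. In this case we take $\eta=1$.

For general $m$, note that the third condition holds for any point with a single relevant portal. It therefore suffices to prove that

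$$\mu_0\{(u,s):|P(u)|>1\}\to0\quad\text{as }\eta\to0,\tag{7}$$

and then to choose $\eta$ so that this mass is at most $1/(10m)$.

If $u$ lies in tube $p$, then $e_p(u)\le\ell$, while $e_{p'}(u)\ge\ell+96D$ for $p'\ne p$. So $P(u)=\{p\}$ once $\eta\ell<96D$.

Next let $u\in\Sigma$. An excursion from $\Sigma$ into a tube can be replaced by an arc of the mouth that is no longer, since it either has length at least 1 or stays in the flat part of the tube. Hence $e_p(u)=\ell+d_\Sigma(u,\text{mouth }p)$, which does not depend on $\eta$.

The Lipschitz function $d_\Sigma(\cdot,\partial\Sigma)$ is differentiable almost everywhere. At an interior point of differentiability, the shortest path to $\partial\Sigma$ is unique, since it is the geodesic in the direction of the negative gradient. So almost every $u\in\Sigma$ has a unique nearest mouth, and $|P(u)|=1$ for all small $\eta$. As the total area is always at least $2v$, dominated convergence gives (7). ∎

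**Lemma 5.** *Every distance-based regressor has risk at least $\varepsilon/2$ on some $(M_\pi,\mu)$.*

*Proof.* Let $f=f_0$ and draw $\pi$ uniformly at random. Condition on which sample points lie in $H$, on their positions, and on the coordinates $u_j$ of the others. This determines $E$ and $Q$. The bijection $\pi$, the signs $s_j$ and the noise remain independent, and the signs are uniform.

On $E$, apply the following transformation:

1. For every $p\in Q$, exchange $\pi(p,+1)$ and $\pi(p,-1)$.
2. Flip the sign $s_j$ of every sample point with $P(u_j)\subseteq Q$.

This is an involution that preserves the conditional distribution. It flips the query, and so changes $f_0(X_0)$ from $s_0$ to $-s_0$. By (6), the labeled points outside $H$ have $P(u_i)\cap Q=\emptyset$. They are not flipped, and the labels are unchanged.

We claim that the distance matrix is unchanged too. First, the distance from each sample point to each point of $H$ is preserved. For sample points in $H$ this follows from $d_\pi=d_H$. For the others we use (5). An unflipped point has no relevant portal in $Q$, so nothing in (5) changes. For a flipped point, every relevant portal is in $Q$, and the exchange in $\pi$ cancels the change of sign.

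It remains to consider a labeled point $X_i$ and a sample point $X_j$, both outside $H$. By the previous paragraph, the quantity $\Lambda$ of Lemma 3 is preserved. If $X_j$ is not flipped, then both signs are preserved, and so is the distance. If $X_j$ is flipped, then (6) gives

$$d_I(u_i,u_j)>12\ell-7\ell=5\ell .$$

By (2), the distance then equals $\Lambda$ both before and after the transformation. This proves the claim.

Thus the regressor receives the same input in two equally likely configurations, with targets $+1$ and $-1$. Since $(y-1)^2+(y+1)^2\ge2$, its conditional mean squared error on $E$ is at least 1. Its error averaged over $\pi$ is at least $\Pr[E]\ge\varepsilon/2$. ∎

### 4.3 What the manifold reveals

For a Borel set $S$ and a finite Borel partition $\mathcal P$ of a manifold, define

$$W_\mu(S)=\sup_{f\in\mathcal F}\ \min_{|y|\le1}\int_S(f-y)^2d\mu,\qquad \Phi_\mu(\mathcal P)=\sum_{S\in\mathcal P}W_\mu(S)+\frac{|\mathcal P|}n .$$

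By Lemma A.3, averaging the labels in the cell of the query has risk at most $4\Phi_\mu(\mathcal P)$.

**Lemma 6.** *The pairs $(M_\pi,\mu)$ satisfy parts (b) and (c) of Theorem 2.*

*Proof.* Gradients and eigenvalues below refer to the unscaled metric $d_\pi$, so every $f\in\mathcal F$ has $|\nabla f|\le1/\ell$. By Lemma A.4(i), the variance of $f$ on each core is at most $C/\ell^2$.

Partition $M_\pi$ into the two cores, the disc $\Omega$ and the remainder. The cores have total mass at most $\varepsilon$. On $\Omega$ the function $f$ varies by at most $1/n$. By (3), the remainder has mass at most $\varepsilon/\ell^2$. Hence $\Phi_\mu\le C(\varepsilon/\ell^2+1/n)$. Since $\ell\ge c\log g$, this proves (b).

For (c) we have $\eta=1$. The unscaled surface is then glued from finitely many types of junctions and from flat cylinders of circumference 1. This gives the bounds on curvature and injectivity radius, and the area is at most $Cv$.

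Suppose also that $n\le\sqrt g$, so that $\mu=\mu_0$. Let $\psi_1\equiv1$ and $\psi_2$ be the first two eigenfunctions, orthonormal in $L^2(\mu_0)$, and let $\Pi$ be the projection on their span. The series estimator

$$\hat f=\sum_{j=1}^2\psi_j(X_0)\,\frac1n\sum_{i=1}^nY_i\psi_j(X_i)$$

has mean squared error at most $\|f-\Pi f\|^2+4/n$.

Let $y_+$ and $y_-$ be the means of $f$ on the two cores, and put

$$\tilde f=\frac{y_++y_-}2+\frac{y_+-y_-}2f_0 .$$

The variance bound and (3) give $\|f-\tilde f\|^2\le C/\ell^2$. By Lemma A.4(ii), the third eigenvalue satisfies $\lambda_3\ge c/\ell^2$. The gradient of $f_0$ vanishes on the cores, so

$$\|\tilde f-\Pi\tilde f\|^2\le\lambda_3^{-1}\int|\nabla f_0|^2d\mu_0\le C\ell^2\cdot\ell^{-2}\cdot\ell^{-2}.$$

Hence $\|f-\Pi f\|^2\le C/\ell^2$, which completes the proof. ∎

**Remark 2.** For large $n$ and $g\ge e^{\sqrt n}$, Theorem 2 gives risk at least $1/2$ for distance-based regressors, against a minimax risk of order $1/n$. By the Nash embedding theorem these surfaces are smooth submanifolds of Euclidean space, so the theorem of Moscovich et al. applies to them. There is no contradiction, since its constant depends on the surface.

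## 5 Extensions

### 5.1 Higher dimensions

Beyond dimension two, topology gives no protection. Bounds on the curvature and volume do.

**Corollary 1.** *(i) Let $\mathcal C$ consist of all Riemannian metrics on a fixed compact connected manifold of dimension $d\ge3$. Then $cn\le\Gamma_{n,m}(\mathcal C)\le Cn$ for all $n$ and $m$.*

*(ii) Let $d\ge2$, and let $\mathcal C$ consist of the closed $d$-manifolds that, after a dilation, have absolute sectional curvature at most 1, injectivity radius at least 1 and volume at most $V$. For $V\ge V_0(d)$ and $m\le n$, the price $\Gamma_{n,m}(\mathcal C)$ equals $\min\{n,\log^2V\}$ up to factors depending only on $d$.*

*Proof.* The upper bound $Cn$ was shown for every manifold in the proof of Theorem 1.

For the lower bounds, suppose that $M_\pi$ lies in a larger manifold with its distances preserved, and that $\mu$ is supported on $M_\pi$. All risks are then unchanged, because functions in $\mathcal F$ extend by McShane's formula and truncation.

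For (i), take $g$ large with $\log^2g\ge n$. The orientable surface $M_\pi$ embeds in a coordinate chart with a neighborhood diffeomorphic to $M_\pi\times B^{d-2}$. Give this neighborhood the product metric, with a ball of radius 5, and extend the metric smoothly. Paths inside the neighborhood project to $M_\pi$ without becoming longer. Paths that leave it and return to $M_\pi$ have length at least 10, which exceeds the $\rho$-diameter of $M_\pi$. So distances are preserved.

For the lower bound in (ii), use Theorem 2(c) with $g$ proportional to $V$. Dilate the surfaces to normalize their curvature and injectivity radius, and take the product with a flat $(d-2)$-torus of side 2.

For the upper bound in (ii), work in the dilated metric. By volume comparison, a ball of radius $r\le1/2$ is covered by $C_d$ balls of radius $r/2$, and the whole manifold by $C_dV$ balls of radius $1/4$. So the doubling constant is at most $C_dV$. Now apply Lemmas A.2, 1 and 2. ∎

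### 5.2 A nearly optimal label-free representation

The loss in Theorem 1 is not caused by separating the unsupervised and supervised stages, nor by averaging labels. Let $\hat\mu$ be the empirical measure of $X_0,\dots,X_{n+m}$, and consider the following method.

1. Choose a partition of the sample locations that minimizes $\Phi_{\hat\mu}$, breaking ties uniformly at random.
2. Average the labels in the cell of the query, predicting 0 if there are none.

The first step uses no labels. Since Lipschitz functions extend, it depends only on the distances between *all* pairs of sample points.

**Theorem 3.** *Let $N_M$ be the number of balls of radius $1/n$ needed to cover $M$. For every $M$ and $\mu$, if $m\ge n^3N_M$, then this method has risk at most $C\log^3(2n)\,R_n^*(M,\mu)$.*

*Proof.* We first construct a good partition $\mathcal P$ of $M$. Let $t_j=2^j/\sqrt n$ for $0\le j\le J$, where $J$ is the largest index with $t_J\le1$. At stage $j$, repeatedly remove from what remains of $M$ any Borel set $S$ with

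$$\mu(S)\ge\frac1{nt_j^2}\qquad\text{and}\qquad W_\mu(S)\le t_j^2\mu(S),$$

and make it a cell. Let $U_j$ be what remains when no such set is left. The final cell is $U_J$. Every removed set has mass at least $1/n$, so $|\mathcal P|\le n+1$.

A cell $S$ from stage $j$ contributes at most $2t_j^2\mu(S)$ to $\Phi_\mu$. Stage 0 thus contributes at most $2/n$, and stage $j\ge1$ at most $8t_{j-1}^2\mu(U_{j-1})$. The final cell contributes at most $4t_J^2\mu(U_J)+1/n$. Lemma A.5 applies to each $U_j$, and $R^*\ge1/(8n)$. Therefore

$$\Phi_\mu(\mathcal P)\le\frac3n+8\sum_{j=0}^Jt_j^2\mu(U_j)\le C\log^3(2n)\,R^*.\tag{8}$$

Next, split $M$ into $N_M$ Borel sets $T$, each within distance $1/n$ of a center. The functions $(f-y)^2$ are 4-Lipschitz with values in $[0,4]$. Replacing them by their values at the centers gives

$$\big|\Phi_{\hat\mu}(\mathcal P)-\Phi_\mu(\mathcal P)\big|\le\frac8n+4\sum_{S\in\mathcal P}\sum_T\big|\hat\mu(S\cap T)-\mu(S\cap T)\big| .$$

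By Cauchy–Schwarz, the double sum has expectation at most $\sqrt{(n+1)N_M/m}\le\sqrt2/n$. So the partition $\hat{\mathcal P}$ chosen by the method satisfies

$$\mathbb E\,\Phi_{\hat\mu}(\hat{\mathcal P})\le\Phi_\mu(\mathcal P)+14/n .$$

Given $\hat\mu$ and $\hat{\mathcal P}$, the points $X_0,\dots,X_n$ are exchangeable with common law $\hat\mu$. By Lemma A.3 the risk is at most $4\,\mathbb E\,\Phi_{\hat\mu}(\hat{\mathcal P})$, and (8) finishes the proof. ∎

**Remark 3.** Decreasing $\eta$ only shrinks distances, so the surfaces of Theorem 2 have covering numbers bounded independently of $m$. On these surfaces, a bounded number of unlabeled points with all their mutual distances achieves what no number of distances from the labeled points can. We do not claim that the minimization in Step 1 is efficient, or that the exponent 3 is optimal.

---

# Supplementary Material

## A Auxiliary lemmas

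**Lemma A.1.** *Let $S_1,\dots,S_J$ be nonempty Borel sets and let $\delta_j\in(0,1]$. Suppose that the open $\delta_j$-neighborhoods of the $S_j$ are disjoint and that $\delta_j^2\mu(S_j)\le1/n$. Then $R^*\ge\frac18\sum_j\delta_j^2\mu(S_j)$. In particular, $R^*\ge1/(8n)$.*

*Proof.* This is Assouad's argument (Tsybakov, 2009). Multiply $(\delta_j-\rho(\cdot,S_j))_+$ by a factor in $[0,1]$ to obtain a function $\varphi_j$ with $\|\varphi_j\|^2=\delta_j^2\mu(S_j)$ in $L^2(\mu)$. The sum of any subfamily of the $\varphi_j$ equals its maximum, and so belongs to $\mathcal F$. Choose the subfamily uniformly at random.

Adding $\varphi_j$ changes the law of the data by a Kullback–Leibler divergence of $n\|\varphi_j\|^2/2\le1/2$. The total variation distance is therefore at most $1/2$. On the set $\{\varphi_j>0\}$, the squared errors of any function against $0$ and against $\varphi_j$ add up to at least $\|\varphi_j\|^2/2$. So the Bayes risk on this set is at least $\|\varphi_j\|^2/8$. Now sum over $j$.

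For the last claim, take $S_1=M$ and $\delta_1=n^{-1/2}$. ∎

**Lemma A.2.** *A surface in $\mathcal S_g$ is $C\log(g+2)$-separable. A manifold of doubling constant $\lambda$ is $C\log(\lambda+1)$-separable.*

*Proof.* Let $\beta_0\ge1$ be the parameter of Theorem A. Choose a finite $\Delta/(16\beta_0)$-net $Z$ in the interior of $M$, and assign each point of $U$ measurably to a nearest net point.

For a surface, join each pair $z,z'\in Z$ by an arc of length at most $2\rho(z,z')$, with all arcs in general position. Making the crossings into vertices gives a weighted graph of genus at most $g$. Its metric on $Z$ lies between $\rho$ and $2\rho$. In the doubling case, use $\rho$ itself on $Z$, whose doubling constant is at most $\lambda^2$, and enlarge $\beta_0$ accordingly.

Apply Theorem A with diameter $\Delta/2$. Call a net point padded if its ball of radius $\Delta/(2\beta_0)$ lies in one part. For some outcome, the points of $U$ assigned to padded net points have mass at least $\mu(U)/2$. Group these points according to the part of their net point.

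Each group has diameter at most $\Delta/2+\Delta/8$. Padded net points in different parts are at $\rho$-distance at least $\Delta/(4\beta_0)$. Hence different groups are at distance at least $\Delta/(8\beta_0)$. ∎

**Lemma A.3.** *Let $X_0,\dots,X_n$ be exchangeable with common law $\mu$, and let $\mathcal P$ be a fixed finite partition. The average label in the cell of $X_0$, taken to be 0 if there is none, has risk at most $4\Phi_\mu(\mathcal P)$.*

*Proof.* Let $K$ be the number of labeled points in the cell of $X_0$. Summing, over all $n+1$ points, the reciprocal of the number of points in the same cell gives at most $|\mathcal P|$. By exchangeability, $\mathbb E[1/(K+1)]\le|\mathcal P|/(n+1)$. The noise, or the whole error when $K=0$, contributes at most $2/(K+1)$.

Let $e(x)$ be the squared difference between $f(x)$ and the $\mu$-mean of $f$ on the cell of $x$. When $K\ge1$, the squared bias is at most

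$$2e(X_0)+\frac2K\sum_ie(X_i),$$

where the sum is over the labeled points in the cell of $X_0$. Exchanging $X_0$ with such a point does not change $K$. So the second term has expectation at most $2\,\mathbb Ee(X_0)$. Finally, $\mathbb Ee(X_0)\le\sum_SW_\mu(S)$. ∎

**Lemma A.4.** *With respect to the unscaled metric and its area measure:*

*(i) Every $\varphi\in H^1(\Sigma)$ of mean zero satisfies $\int_\Sigma\varphi^2\le C\int_\Sigma|\nabla\varphi|^2$.*

*(ii) If $\eta=1$, the eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ of $M_\pi$ satisfy $\lambda_3\ge c/\ell^2$.*

*Proof.* Tile each core by its junctions, each with the adjacent halves of the edge cylinders. For (ii), tile the rest of $M_\pi$ by the hub junctions and by tube segments of unit length. Let $\varphi_T$ be the mean of $\varphi$ on a tile $T$. There are finitely many isometry types of tiles. The Poincaré and trace inequalities therefore give

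$$\int_T(\varphi-\varphi_T)^2\le C\int_T|\nabla\varphi|^2,\qquad(\varphi_T-\varphi_{T'})^2\le C\int_{T\cup T'}|\nabla\varphi|^2,\tag{9}$$

whenever $T$ and $T'$ share a boundary circle. For the second inequality, compare both means with the mean on that circle.

Applying Theorem B to the tile means and using (9) shows that $\int_\Sigma(\varphi-y)^2\le C\int_\Sigma|\nabla\varphi|^2$ for some constant $y$. The mean of $\varphi$ minimizes the left side, so (i) follows.

For (ii), let $\varphi$ have mean zero on both cores. From each tile outside the cores, choose a chain of adjacent tiles that moves away from the root of the hub, follows a tube, and ends in a core tile. Each chain has at most $q+\ell\le2\ell$ steps. Each tile lies on at most $q+\ell\le 2\ell$ chains, since a chain through it starts in one particular tube or on one particular branch of the tree. By Cauchy–Schwarz along the chains,

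$$\sum_T\varphi_T^2\le C\ell\sum_{T\text{ in a core}}\varphi_T^2+C\ell^2\sum_{T,T'\text{ adjacent}}(\varphi_T-\varphi_{T'})^2 .$$

Together with (i) and (9), this gives $\int\varphi^2\le C\ell^2\int|\nabla\varphi|^2$. The inequality holds on a subspace of codimension two, so the min–max principle gives (ii). ∎

**Lemma A.5.** *Let $n^{-1/2}\le t\le1$, and let $U$ be a Borel set. Suppose that every Borel $S\subseteq U$ with $\mu(S)\ge1/(nt^2)$ has $W_\mu(S)>t^2\mu(S)$. Then $R^*\ge c\,t^2\mu(U)/\log^2(2n)$.*

*Proof.* Put $\tau=1/(2+2\log_2n)$ and $\delta=\tau t/6$. We first show that every such $S$ splits into three sets $A,B,Z$ with

$$\rho(A,B)\ge\delta,\qquad\delta^2\mu(S)\le\mu(A)\le\tfrac12\mu(S),\qquad\mu(Z)\le\tau\mu(A).\tag{10}$$

Take $f\in\mathcal F$ whose variance on $S$ exceeds $t^2$, and let $y$ be a median of $f$ on $S$. Replacing $f$ by $-f$ if necessary, we may assume that $\mathbb E[(f-y)_+^2\mid S]>t^2/2$. Let $G_i=\mu(f>y+i\delta\mid S)$, so that $G_0\le1/2$.

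Suppose that some $i\ge1$ has $G_i\ge\delta^2$ and $G_{i-1}\le(1+\tau)G_i$. Then (10) holds with $A=S\cap\{f>y+i\delta\}$, $B=S\cap\{f\le y+(i-1)\delta\}$ and $Z$ the rest of $S$. If there is no such $i$, induction gives $G_i\le\delta^2+(1+\tau)^{-i}/2$ for all $i$. But then

$$\mathbb E[(f-y)_+^2\mid S]\le\sum_{0\le i<2/\delta}(2i+1)\delta^2G_i\le\delta^2(2+\delta)^2+\frac{4\delta^2}{\tau^2}\le\frac{13\delta^2}{\tau^2}<\frac{t^2}2,$$

a contradiction. This proves (10).

Starting from $U$, repeatedly replace each set of mass at least $1/(nt^2)$ by its parts $A$ and $B$, and discard $Z$. Both parts have at most a fraction $1-\delta^2$ of the mass, so the process terminates.

A point falls on the $A$ side at most $1+\log_2n$ times. Indeed, each such step at least halves the mass of its set, and only sets of mass at least $1/n$ are split. By (10), the total discarded mass is at most $\tau(1+\log_2n)\mu(U)=\mu(U)/2$.

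The final sets are at mutual distances at least $\delta$, and each has mass below $1/(nt^2)$. Lemma A.1, with all radii equal to $\delta/2$, gives $R^*\ge\delta^2\mu(U)/64$. ∎
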